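# Critical Noise for Spatio-Temporal Structures in a Lattice of Pulse-Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical excitatory pulse-coupled oscillators on a periodic lattice of even side $L$, in any dimension. The driving rate is increasing and concave, so the phase response curve is decreasing. The firing thresholds fluctuate arbitrarily within a window of width $\sigma$. We prove that the largest $\sigma$ for which the chessboard, or a travelling wave of given tilt, keeps its firing order forever is of order $1/\ln^2L$. For Peskin's model we find the exact asymptotic constant. In that model, at weak coupling and large $L$, the chessboard tolerates more noise than any wave of fixed nonzero tilt, but on the square lattice it tolerates less than the striped and synchronized states.

## 1. Introduction

Oscillators that communicate through brief pulses are a standard description of pacemaker cells, neurons and fireflies [1]. When the coupling is global and excitatory, an increasing phase response curve (PRC) leads to synchrony [2]. On a lattice, a decreasing PRC gives rise to spatial structures. Díaz-Guilera, Arenas, Corral and Pérez [3] computed the simplest of them and showed that they are linearly stable. They also reported, from simulations, that the chessboard withstands dynamical noise better than the others. Later work dealt with pattern selection on noiseless rings [4,5]. For smoothly coupled oscillators, the loss of locking under noise has been studied by simulations and continuum approximations [6,7].

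Linear stability does not say how much noise a large lattice can bear. The linearized dynamics is diffusive, so a perturbation of size $\sigma$ acting on half of the lattice builds up differences of order $\sigma L$ between neighbours. This suggests a tolerance of order $1/L$.

The purpose of this work is to show that the true tolerance is far larger, and to compute it. We allow every space- and time-dependent noise of width $\sigma$, and ask that neighbours go on firing alternately forever. For an increasing concave driving rate, and any excitatory coupling at which the chessboard exists, the critical width is of order $1/\ln^2L$ in every dimension. For Peskin's model it is
$$\sigma_c=\frac{\rho^2+o(1)}{2\ln^2L},$$
where $\rho$ is the distance, in an explicit Riemannian metric, from the structure to the edge of the family of travelling waves. This formula allows different structures to be compared.

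Related logarithms are known in two other fields. The closest result is due to Khanin, Khmelev and Sobolevskii [8]. For the equation $S_t+\frac12|\nabla S|^2+U(x,t)=0$, with $U$ and $\nabla U$ bounded, they showed that minimizers can reach velocities of order $\ln t$ and no more. Their upper and lower constants differ. Our estimate (12), and the idea of accelerating over geometrically shrinking time scales, come from their work. What we add is the passage to the exact pulse dynamics and a pair of bounds with matching constants. In distributed computing, specially designed algorithms keep neighbouring clocks within a skew logarithmic in the diameter, and this is optimal [9,10].

In Sect. 2 we describe the model in terms of firing times. In Sect. 3 we find the fixed points and define their critical noise. Sect. 4 contains the theorems and their proofs, and Sect. 5 the conclusions.

## 2. The model

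The oscillators occupy the sites of $(\mathbb Z/L\mathbb Z)^d$, with $L\ge4$ even. Each has a state $E$ obeying $dE/dt=f(E)$. When an oscillator reaches its threshold it fires: it is reset to $0$ and each of its $2d$ neighbours gains $\varepsilon$. Neighbours pushed to their threshold fire at the same instant. As in [3] there is a refractory time, so all oscillators that fire at a given instant end at $E=0$.

We assume that $f$ is smooth on an open interval containing $[0,\infty)$, and that
$$f>0,\qquad f'>0,\qquad f''\le0,\qquad \int_0^1\frac{dE}{f(E)}=1,\qquad 0<2d\varepsilon<1. \tag{1}$$
The last inequality is the condition for the chessboard to exist. Peskin's model with excitatory coupling and decreasing PRC is the case
$$f(E)=\beta\Big(E+\frac1{e^\beta-1}\Big),\qquad\beta>0,$$
which is $\gamma=-\beta$ in the notation of [3].

The phase $\phi(E)=\int_0^EdE'/f(E')$ grows at unit speed. A pulse sends $\phi(E)$ to $h(\phi(E))=\phi(E+\varepsilon)$, and the PRC is $\Delta(\phi)=h(\phi)-\phi$. We have $h'=f(E)/f(E+\varepsilon)\in(0,1)$. Since $f'/f$ is strictly decreasing, $h''>0$.

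Noise enters through the threshold. In each of its cycles an oscillator fires at phase $1-\xi$, where $\xi\in[0,\sigma]$ depends arbitrarily on the oscillator and on the cycle. We always take $\sigma\le\frac12(1-\phi(2d\varepsilon))$. Every firing then lowers $\sum E$ by at least a fixed amount, so firings do not accumulate. The letters $c,C$ denote positive constants independent of $L$, $\sigma$ and the noise.

Suppose that an oscillator fires at time $t_0$ and then receives pulses at times $t_1\le\dots\le t_{2d}$. Put
$$s_0=t_0,\qquad s_j=t_j-h(t_j-s_{j-1}),\qquad F(t_0,\dots,t_{2d})=1+s_{2d},$$
and extend $F$ symmetrically in $t_1,\dots,t_{2d}$. After the $j$-th pulse the phase at time $t$ is $t-s_j$. The oscillator therefore stays below threshold through all the pulses exactly when $F-\xi>t_{2d}$, and it then fires at time $F-\xi$. The formula defines $F$ on a convex set $\{t_j>t_0-c\text{ for all }j\}$. A *sector* is a region in which the weak order of $t_1,\dots,t_{2d}$ is fixed.

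**Lemma 1.**

1. $F(t+r\mathbf 1)=F(t)+r$, $F\le t_0+C$, and $F(0)>0$.
2. On each sector $F$ agrees with a smooth function. Its partial derivatives are positive, and its Hessian is negative semidefinite with kernel $\mathbb R\mathbf 1$.
3. $F$ is concave.

*Proof.* Part 1 follows from the definition, from $h(\phi)>\phi$, and from $F(0)=1-\phi(2d\varepsilon)$.

The partial derivatives are positive because $0<h'<1$. Along a straight line in a sector,
$$s_j''=h'\,s_{j-1}''-h''\,(t_j'-s_{j-1}')^2 .$$
Thus $F''\le0$, with equality only if $t_j'=s_{j-1}'$ for all $j$. By induction this forces all $t'_j$ to equal $t_0'$, which proves part 2.

Suppose $t_j=t_{j+1}$, and let $E$ be the state just before these two pulses. The derivatives of $s_{j+1}$ with respect to the earlier and the later pulse time are
$$\frac{f(E+\varepsilon)-f(E)}{f(E+2\varepsilon)}\quad\text{and}\quad\frac{f(E+2\varepsilon)-f(E+\varepsilon)}{f(E+2\varepsilon)} .$$
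The first is at least the second, because $f$ is concave. So the derivative of $F$ along a generic line can only jump downwards between sectors. By continuity $F$ is concave. ∎

## 3. Fixed points

When neighbours fire alternately, the firings can be labelled by the points of
$$\Lambda=\{z=(x,n)\in\mathbb Z^d\times\mathbb Z:\ x_1+\dots+x_d+n\text{ even}\}.$$
Let $a_0=(0,2)$, $A_1=\{(\pm e_i,1)\}$ and $A=\{a_0\}\cup A_1$. The firing $z$ is preceded by the firing $z-a_0$ of the same oscillator, and by the firings $z-a$, $a\in A_1$, of its neighbours. An alternating orbit is the same thing as a family of firing times satisfying
$$T(z)=F\big((T(z-a))_{a\in A}\big)-\xi(z), \tag{2}$$
$$T(z)-T(z-a)>0\qquad(a\in A_1). \tag{3}$$
We call the differences in (3) *gaps*.

### 3.1. The chessboard and the travelling waves

For $k=(p,\theta)\in\mathbb R^d\times\mathbb R$ define
$$Q(k)=F\big((-k\cdot a)_{a\in A}\big),\qquad g(k)=\theta-|p|_\infty .$$
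The linear function $T=k\cdot z$ solves (2) with the constant noise $\xi=Q(k)$, and its smallest gap is $g(k)$.

The function $Q$ is defined for $g>-c$. By Lemma 1 it is concave, with $Q(0)>0$, $Q\le C-2\theta$ and $-2\le\partial_\theta Q\le-1$. It is strongly concave on compact sets, because the numbers $k\cdot a$, $a\in A$, are all equal only for $k=0$. Hence
$$\Sigma=\{k:\ Q(k)=0,\ g(k)\ge0\}$$
is the graph of a Lipschitz, strongly concave function $\theta=\omega(p)$ over the compact convex set $\Omega=\{p:Q(p,|p|_\infty)\ge0\}$. We call $\Sigma\cap\{g=0\}$ the *edge* of $\Sigma$.

For each *tilt* $u\in(-1,1)^d$, the ray through $(u,1)$ meets $\Sigma$ at a single point $k^u$, and $g(k^u)>0$. The orbit $T=k^u\cdot z$ fits on the periodic lattice when every $Lu_i$ is an even integer, and it is then a fixed point of the noiseless return map. It is the chessboard if $u=0$ and a travelling wave otherwise.

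The boundary conditions require $T$ and $\xi$ to have the periods $\pi_i=(Le_i,-Lu_i)$. The function $\nu(z)=n+u\cdot x$ has these periods, takes discrete values on $\Lambda$, and is positive on $A$. We start with $T=k^u\cdot z$ and $\xi=0$ for $\nu\le0$, and solve (2) in order of increasing $\nu$. The structure *survives* if (3) holds forever. Its *critical noise* is
$$\sigma_c(L,u)=\sup\{\sigma:\text{ the structure survives every noise with values in }[0,\sigma]\}.$$

### 3.2. Peskin's model

Here a pulse adds $\varepsilon(e^\beta-1)$ to $e^{\beta\phi}$. Therefore
$$F=-\frac1\beta\ln\Big(w_0e^{-\beta t_0}+w_1\sum_{j\ge1}e^{-\beta t_j}\Big),\qquad w_0=e^{-\beta},\quad w_1=\varepsilon(1-e^{-\beta}). \tag{4}$$
The function $Q$ is smooth everywhere, and solving $Q=0$ gives
$$\omega(p)=\frac12-\frac1\beta\operatorname{arsinh}X,\qquad X=2\varepsilon\sinh(\beta/2)\sum_i\cosh\beta p_i . \tag{5}$$

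We give $\Sigma$ the Riemannian metric $-D^2Q$. Put $\mu=-\partial_\theta Q$ and $H=-D^2\omega$. Differentiating $Q(p,\omega(p))=0$ twice shows that
$$-D^2Q(dk,dk)=\mu\,H(dp,dp). \tag{6}$$
Let $\rho_d(u)$ be the distance in this metric from $k^u$ to the edge of $\Sigma$.

## 4. Stability of the periodic structures under noise

Let $L\to\infty$ through even values, with tilts $u_L\in(2/L)\mathbb Z^d$ converging to some $u\in(-1,1)^d$.

**Theorem 1.** *Under (1), in every dimension, there are $c,C>0$ such that for all large $L$*
$$\frac c{\ln^2L}\le\sigma_c(L,u_L)\le\frac C{\ln^2L}.$$

**Theorem 2.** *For Peskin's model with $\beta>0$ and $0<2d\varepsilon<1$,*
$$\lim_{L\to\infty}\sigma_c(L,u_L)\ln^2L=\tfrac12\rho_d(u)^2 .$$

The lower bounds are proved in Sects. 4.1–4.3 and the upper bounds in Sect. 4.4. Throughout these proofs $\sigma=\kappa/\ln^2L$, with $\kappa>0$ fixed.

### 4.1. A variational description of the firing times

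Consider the compact convex sets $K_\sigma=\{g\ge0,\ Q\ge\sigma\}$ and their support functions $\ell_\sigma(z)=\max_{k\in K_\sigma}k\cdot z$. Write $G_\sigma(v)=\ell_\sigma(v,1)$, and omit the subscript of $\ell$ and $G$ when $\sigma=0$. Concavity of $Q$ gives $(1-\sigma/Q(0))K_0\subset K_\sigma$, so
$$0\le G(v)-G_\sigma(v)\le C\sigma\qquad(|v|_1\le1). \tag{7}$$

We have $G(v)=\max_{p\in\Omega}(p\cdot v+\omega(p))$. By strong concavity the maximizer $p(v)=\nabla G(v)$ is unique and Lipschitz in $v$. The usual inequality for convex functions with Lipschitz gradient gives
$$B(v,v'):=G(v)-G(v')-p(v')\cdot(v-v')\ge c\,|p(v)-p(v')|^2 . \tag{8}$$

The next lemma is an approximate Hopf–Lax formula. Square-root errors are familiar from monotone difference schemes [11], as is the use of mollification together with concavity [12].

**Lemma 2.** *Suppose (2) and (3) hold in a half-space $\mathcal P=\{\nu<\nu_*\}$, and let $z\in\mathcal P\cap\Lambda$.*

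*(a) For all $z'\in\mathcal P\cap\Lambda$,*
$$T(z)-T(z')\le\ell(z-z')+C|z-z'|^{1/2}.$$

*(b) For each integer $j\ge1$ there is $z'=z-(y,s)\in\Lambda$, with $s\in\{j,j+1\}$ and $|y|_1\le s$, such that*
$$T(z)-T(z')\ge\ell_\sigma(z-z')-C\sqrt j .$$

*Proof.* The gaps are positive, and they are bounded because $F\le t_0+C$. Any two points $z,z'$ can be joined to a common predecessor by at most $C|z-z'|$ steps in $-A_1$. Hence $T$ is Lipschitz on $\mathcal P\cap\Lambda$.

(a) Put $r=|z-z'|^{1/2}$, which we may assume large. Extend $T$ to be constant on the translates of a fundamental cell of $\Lambda$, and convolve it with a smooth probability density of scale $r$. Choose the cell and the support of the density inside the cone $|x|_1\le n$. The result $T_r$ is defined on $\mathcal P$, with
$$|T_r-T|\le Cr,\qquad|\nabla T_r|\le C,\qquad|D^2T_r|\le C/r .$$

By (3), $T_r(\zeta)\ge T_r(\zeta-a)$. By (2) and Jensen's inequality, $T_r(\zeta)\le F((T_r(\zeta-a))_a)$. Thus $k=\nabla T_r(\zeta)$ satisfies $g(k)\ge-C/r$ and $Q(k)\ge-C/r$.

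Both $g$ and $Q$ are concave, and both are positive at $(0,\theta)$ for a small $\theta>0$. Moving $k$ towards that point shows that $\operatorname{dist}(k,K_0)\le C/r$. Integrating $\nabla T_r$ along the segment from $z'$ to $z$ gives (a).

(b) Let $\mathcal Z$ be the finite set of points $z'$ of the stated form, and set
$$W(\zeta)=\min_{z'\in \mathcal Z}\,[T(z')+\ell_\sigma(\zeta-z')].$$
Then $W\le T$ on $\mathcal Z$, and $\nabla W\in K_\sigma$ almost everywhere. Its mollification $W_r$ at scale $r=\sqrt j$ has $\nabla W_r\in K_\sigma$ and $|D^2W_r|\le C/r$. Therefore
$$W_r(\zeta)\le F\big((W_r(\zeta-a))_a\big)-\sigma+C/r .$$
The map $F$ is monotone and commutes with adding constants. Induction over the $j$ levels of the backward cone of $z$ gives $T(z)\ge W_r(z)-Cr-Cj/r\ge W(z)-C\sqrt j$. ∎

### 4.2. Survival under weak noise

Suppose that for infinitely many $L$ some noise destroys the structure. We show that $\kappa$ cannot be small.

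Take $z_*$ with $\nu(z_*)$ minimal such that $T(z_*)\le T(z_*-a_*)$ for some $a_*\in A_1$. Put $z_0=z_*-a_*$ and $\mathcal P=\{\nu<\nu(z_*)\}$. Starting from $z_0$, apply Lemma 2(b) successively with $j=1,2,\dots$, and join the points obtained by segments. This gives a backward path
$$z(s)=z_0-\Big(\int_0^sv(t)\,dt,\ s\Big),\qquad|v|_1\le1 .$$
Define
$$\bar v(s)=\frac1s\int_0^sv\,dt,\qquad\bar p(s)=p(\bar v(s)),\qquad\bar k(s)=(\bar p,\omega(\bar p))\in\Sigma,$$
$$J(s)=\int_0^sG(v)\,dt-sG(\bar v(s))=\int_0^sB(v(t),\bar v(s))\,dt\ge0 .$$
One may think of $\bar k(s)$ as the wave seen from $z_0$ at scale $s$. We will show that it changes slowly with $\ln s$, that it is near the edge at small scales, and that it is near $k^u$ at scale $L\ln L$.

For $s\ge1$, the path has a vertex $\hat z$ within $C\sqrt s$ of $z(s)$, reached after $O(\sqrt s)$ steps. Adding the inequalities of Lemma 2(b) gives
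$$T(z_0)-T(\hat z)\ge\int_0^sG_\sigma(v)\,dt-Cs^{3/4}. \tag{9}$$
Comparing with Lemma 2(a) and using (7), we find
$$J(s)\le\int_0^s(G-G_\sigma)(v)\,dt+Cs^{3/4}\le C(\sigma s+s^{3/4}). \tag{10}$$

Next let $w\in\Lambda$, with $|w|\le s/2$ and $z_0-w\in\mathcal P$. The gradient of $\ell$ at $z_0-z(s)$ is $\bar k(s)$, and it is $C/s$-Lipschitz within distance $s/2$ of that point. So Lemma 2(a) gives
$$T(z_0-w)-T(\hat z)\le sG(\bar v)-\bar k\cdot w+C|w|^2/s+C\sqrt s .$$
Subtracting this from (9), and using (7) and $J\ge0$, we obtain
$$\bar k(s)\cdot w\le T(z_0)-T(z_0-w)+C\big(|w|^2/s+\sigma s+s^{3/4}\big). \tag{11}$$

*Intermediate scales.* Let $s/2\le s'\le s$. Since $B$ is nonnegative and convex in its first argument, $J(s)\ge s'B(\bar v(s'),\bar v(s))$. By (8) and (10), $|\bar p(s')-\bar p(s)|\le C(\sqrt\sigma+s^{-1/8})$. Summing over dyadic scales,
$$|\bar k(s_2)-\bar k(s_1)|\le C\sqrt\sigma\,\Big(1+\ln\frac{s_2}{s_1}\Big)+Cs_1^{-1/8}\qquad(1\le s_1\le s_2). \tag{12}$$

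*Small scales.* The function $\Gamma(z)=T(z)-T(z-a_*)$ is positive on $\mathcal P$. The partial derivatives of $F$ are bounded below on the convex set $0\le t_j-t_0\le C$. Subtracting two instances of (2) therefore gives
$$\Gamma(z)\ge c\,\Gamma(z-a_*)-\sigma\qquad\text{whenever }\nu(z)\le\nu(z_*).$$
Since $\Gamma(z_*)\le0$, induction yields $\Gamma(z_*-ia_*)\le C_i\sigma$ for each $i$. Take $w=\lfloor s^{7/8}\rfloor a_*$ in (11). For every large fixed $s$,
$$g(\bar k(s))\le\bar k(s)\cdot a_*\le Cs^{-1/8}+C_s\sigma .$$
Apply (12) between $s$ and $\sigma^{-5}$, let $L\to\infty$, and then let $s\to\infty$. This shows that
$$g(\bar k(\sigma^{-5}))\to0 . \tag{13}$$

*The largest scale.* Take $s=S:=L\ln L$ and $w=\pm\pi_i$ in (11). The difference of firing times vanishes by periodicity, and the error is $o(L)$. Hence $\bar p(S)-u_L\,\omega(\bar p(S))\to0$. By compactness of $\Sigma$,
$$\bar k(S)\to k^u . \tag{14}$$

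Equations (12)–(14) give $g(k^u)\le C\sqrt\kappa$. This proves the lower bound of Theorem 1.

### 4.3. The exact constant

For Peskin's model we now sharpen (12). Fix $0<\delta<g(k^u)$, and let $s_\delta$ be the largest $s\le S$ with $g(\bar k(s))\le\delta$. By (13) and (14), $\sigma^{-5}\le s_\delta<S$ for large $L$. On $[s_\delta,S]$ the point $\bar p$ stays in a fixed compact subset of the interior of $\Omega$, and so $\bar v=-\nabla\omega(\bar p)$. Constants may now depend on $\delta$.

We first improve (10). If $g(p,\omega(p))\ge\delta/2$, then $K_\sigma$ contains the point $(p,\ \omega(p)-\sigma/\mu(p)-C\sigma^2)$. Use this point when $p(v)$ is close to $\bar p(s)$, and use (7) otherwise. In both cases
$$(G-G_\sigma)(v)\le\frac{\sigma}{\mu(\bar p(s))}+C\sigma\,|p(v)-\bar p(s)|+C\sigma^2 .$$
For $s\ge\sigma^{-5}$ we have $s^{3/4}\le\sigma^{5/4}s$. By (8), (10) and the Cauchy–Schwarz inequality, $\int_0^s|p(v)-\bar p(s)|\,dt\le C\sqrt\sigma\,s$. The first inequality in (10) now yields
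$$J(s)\le\sigma s\,\Big(\frac1{\mu(\bar p(s))}+o(1)\Big)\qquad\text{uniformly on }[s_\delta,S]. \tag{15}$$

Fix $N\ge1$ and consider a block $[s,e^Ns]\subset[s_\delta,S]$. By (12), $\bar p$ and $\bar v$ vary by $O(\sqrt\sigma)$ on the block. Write $H$ and $\mu$ for their values at $\bar p(s)$. For almost every $t$,
$$t\,\bar v'(t)=v(t)-\bar v(t),\qquad J'(t)=B(v(t),\bar v(t)).$$
For a vector $y=O(\sqrt\sigma)$, insert $\bar p(t)+y$ in the maximum that defines $G(v(t))$. This gives
$$J'(t)\ge y\cdot v+\omega(\bar p+y)-\omega(\bar p)=t\,y\cdot\bar v'(t)-\tfrac12H(y,y)+o(\sigma).$$

Divide by $t$ and integrate over the block. Integration by parts, $J\ge0$ and (15) show that $\int J'(t)\,dt/t\le(N+1)\sigma/\mu+o(\sigma)$. With $q=\bar v(e^Ns)-\bar v(s)$ we get
$$y\cdot q-\frac N2H(y,y)\le\frac{(N+1)\sigma}\mu+o(\sigma).$$
The choice $y=H^{-1}q/N$ gives
$$\mu\,H^{-1}(q,q)\le2N(N+1)\sigma+o(\sigma).$$

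Since $d\bar v=H\,d\bar p$, (6) shows that the left side is the squared distance between $\bar k(s)$ and $\bar k(e^Ns)$, up to $o(\sigma)$. For large $L$ this distance is therefore at most $(N+1)\sqrt{2\sigma}$.

Divide $[s_\delta,S]$ into at most $(\ln S)/N$ blocks and a remainder. The remainder contributes $O(\sqrt\sigma)$ by (12). Using (14), we conclude that
$$\operatorname{dist}\big(k^u,\ \Sigma\cap\{g\le\delta\}\big)\le(1+1/N)\sqrt{2\kappa}.$$
Letting $N\to\infty$ and $\delta\to0$ gives $\kappa\ge\rho_d(u)^2/2$. This is the lower bound of Theorem 2.

### 4.4. A noise that destroys the structure

We will turn a large patch of one wave into a smaller patch of a slightly different wave, and repeat. Each step uses a one-dimensional profile, which we build by front tracking [13].

**Lemma 3.** *Let $0<b<\sqrt2$. For every large $N$ in a suitable arithmetic progression there are $t^*,Y^*=O(1)$ and a $C^{1,1}$ function $U(Y,t)$ on $\mathbb R\times(-\infty,t^*]$, vanishing for $t\le0$, such that*
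$$-1\le U_t+\tfrac12U_Y^2\le0,\qquad0\le U_Y\le CN,\qquad|D^2U|\le Ce^{2N}.$$
*On the rectangle $|Y-Y^*|\le ce^{-N}$, $0\le t^*-t\le ce^{-N}/N$, the function $U$ is affine and $U_Y\ge bN$. The constants depend only on $b$.*

*Proof.* Choose $0<m<1$ and $M$ with $M-m\ge2b$ and $M+m<2\sqrt2$. Put $\lambda=(M-m)/(M+m)$. We first construct a continuous function $V$ that is piecewise linear in $Y$.

Let $\chi(t)$ be smooth, with $0\le\chi'\le1-(M+m)^2/8$. Let it vanish for $t\le0$ and equal $M(M+m+1)$ from some time $t_0$ on. For $t\le t_0$ set
$$V=\max\{-\chi(t),\ \min\{MY-M^2t/2,\ 0\}\}.$$
At time $t_0$ this is a ramp of slope $M$ and width $M+m+1$ between two flat parts.

After $t_0$, a piece of slope $r$ has $V_t=-r^2/2$, and an interface between slopes $r$ and $r'$ moves with velocity $(r+r')/2$. This keeps $V$ continuous. We call the left end of the ramp the main interface.

Just before the time $t_i=t_0+1-\lambda^i$, for $i=0,1,\dots$, the main interface separates the slopes $im$ and $M+im$. At time $t_i$ we split it into three interfaces, separating the slopes
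$$im\ \mid\ (i+1)m\ \mid\ M+(i+1)m\ \mid\ M+im .$$
Their velocities are $im+m/2$, then $v_i-(M-m)/2$, then $v_i:=M+im+m/2$, in increasing order. The middle one becomes the main interface.

Let $Y_\infty-v_0$ be the position of the main interface at time $t_0$. The identity $(M-m)(1-\lambda)/2=m\lambda$ shows by induction that its position at time $t_i$ is $Y_\infty-v_i\lambda^i$. The interfaces emitted to the right are therefore at $Y_\infty-v_i(t_0+1-t)$. They do not meet before time $t_0+1$, and until then they stay at distance at least $1$ from the right end of the ramp. The interfaces emitted to the left move apart from one another.

Stop at $t^*=t_I$, just before the splitting, and put $N=I\ln(1/\lambda)$. The piece of slope $im$, $i\ge1$, has length $m\lambda^{i-1}$ at time $t_i$ and grows afterwards. So between $t_0$ and $t^*$ every piece, except possibly the two newest, has length at least $m\lambda^I=me^{-N}$. At all times, the slopes seen in a window of length $me^{-N}/4$ thus lie in an interval of length $M+m$.

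Let $U$ be the mollification of $V$ in $Y$ over such a window. Then $-(U_t+\frac12U_Y^2)$ is half the variance of the slopes in the window, plus a term between $0$ and $\chi'$. The variance is at most $(M+m)^2/4$, so this quantity lies in $[0,1]$. Slopes and interface velocities are $O(N)$, which gives the bounds on the derivatives.

Finally, place the rectangle in the middle of the piece of slope $Im$. Since $\ln(1/\lambda)\le2m/(M-m)$, we have $Im\ge bN$. ∎

Suppose now that the structure survives every noise of width $\sigma$. We seek a contradiction when $\kappa$ is too large.

Say that $T$ has a *flat patch* of gradient $k$ and radius $R$ if, after a shift of coordinates, $T-k\cdot z$ is constant on the lattice points with $|x|_1\le R$ and $n\in\{-1,0\}$. In the pyramid $n>0$, $|x|_1+n\le R$, the firing times depend only on this patch and on the noise inside the pyramid. We can make them equal to any function $\Theta$ that agrees with $T$ on the patch, by choosing
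$$\xi(z)=F\big((\Theta(z-a)-\Theta(z))_a\big), \tag{16}$$
provided these numbers lie in $[0,\sigma]$.

Fix $b<\sqrt2$ and $0<\eta<1/2$. Put $\sigma'=(1-2\eta)\sigma$, and take $N\sim\ln^2\sigma$ in Lemma 3. A *stage* starts from a flat patch of gradient $k=(p,\theta)$, with $Q(k)\in[0,\sigma]$ and radius $R\ge e^{2N}/\sigma^2$. Survival implies $g(k)>0$, and hence $p\in\Omega$. The stage has two steps.

*Adjusting the period.* Continue $T$ for two levels with the gradient $(p,\theta')$, where $Q(p,\theta')=\eta\sigma$. By monotonicity of $F$, the noise (16) lies between $Q(k)$ and $\eta\sigma$. We may therefore assume that $Q(k)=\eta\sigma$.

*Changing the wave.* Let $e$ be a unit vector such that $Q(p+re,\theta)$ agrees with a smooth function of $(r,\theta)$ for $r\ge0$. Derivatives below refer to this function at $k$. Choose the number $v$ so that the derivative of $Q$ along $(e,-v)$ vanishes. Let $-\alpha$ be the second derivative along that vector, and let $\mu=-\partial_\theta Q$. Then $|v|\le C$ and $c\le\alpha,\mu\le C$. With $\tau=cR$, put
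$$\Theta(z)=\text{const}+k\cdot z+\frac{\sigma'\tau}\mu\,U\Big(\frac{\mu\,(e\cdot x-vn)}{\tau\sqrt{\alpha\sigma'}},\ \frac n\tau\Big),\qquad n\le\tau t^* .$$
Its gradient is
$$\nabla\Theta=k+\sqrt{\sigma'/\alpha}\;U_Y\,(e,-v)+(\sigma'/\mu)\,U_t\,(0,1),$$
and $|D^2\Theta|\le Ce^{2N}/\tau=O(\sigma^2)$. Since $U_Y\ge0$, Taylor's formula applies to (16) and gives
$$\xi=\eta\sigma-\sigma'\big(U_t+\tfrac12U_Y^2\big)+O(N^3\sigma^{3/2}).$$
The error is $o(\sigma)$, so $\xi\in[0,\sigma]$ for large $L$.

If the constant in $\tau=cR$ is small, the rectangle of Lemma 3 yields a new flat patch well inside the pyramid. Its radius and spatial gradient are
$$R'=c\sqrt\sigma\,e^{-N}R=e^{-(1+o(1))N}R,\qquad p'=p+re,\qquad bN\sqrt{\sigma'/\alpha}\le r\le CN\sqrt\sigma . \tag{17}$$
Its gradient $k'$ again has $Q(k')\in[0,\sigma]$, so the stage can be repeated.

We begin with a patch of the unperturbed structure in the region $\nu>0$, of radius $(1-|u_L|_\infty)L/4$. We extend the noise periodically, and set it to zero wherever it has not been specified. With this radius, no periodic copy of the pyramid meets the backward cone of the first patch, so the copies do not interfere.

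For general $f$, use the direction $e=p/|p|$ of the initial gradient at every stage, or any fixed direction if $p=0$. The order of the numbers $\pm p_i$ is constant along this ray, so Lemma 1 gives the required smoothness. By (17), $p$ leaves $\Omega$ after at most $C/(N\sqrt\sigma)$ stages. Meanwhile $\ln R$ decreases by at most $C\kappa^{-1/2}\ln L$. For large $\kappa$ the radius stays above $L^{1/2}\gg e^{2N}/\sigma^2$, so all these stages can be performed. This contradicts $p\in\Omega$ and completes the proof of Theorem 1.

For Peskin's model every direction is allowed. Let $\kappa>\rho_d(u)^2/2$. Choose $b$, $\eta$ and a polygonal path from the spatial part of $k^u$ to a point outside $\Omega$, whose length $\rho'$ in the metric (6) satisfies
$$\rho'<b\sqrt{(1-2\eta)\kappa}.$$
Follow its sides in turn. The error in the starting point and the overshoot at each corner are $o(1)$. By (17), each stage covers a length of at least $(1-o(1))\,bN\sqrt{\sigma'}$. The total decrease of $\ln R$ is therefore at most
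$$(1+o(1))\frac{\rho'}{b\sqrt{\sigma'}}\le(1-c)\ln L .$$
Again all the stages can be performed, and $p$ leaves $\Omega$. This contradiction completes the proof of Theorem 2. ∎

### 4.5. Comparison with other structures

We now compare the chessboard with the waves and with two further structures on the square lattice. In the *striped* structure, of type $2a2s$ in the notation of [3], each row fires in unison and adjacent rows alternate. In the *synchronized* state, $4s$, the whole lattice fires in unison. Each is said to survive if its description holds forever.

**Theorem 3.** *Consider Peskin's model with $\beta>0$, $0<2d\varepsilon<1$ and $d\varepsilon\sinh\beta\le1$.*

*(a) $\rho_d(u)<\rho_d(0)$ for every $u\ne0$.*

*(b) For $d=2$, the critical noise of the stripes is asymptotic to $\rho_1(0)^2/(2\ln^2L)$, and $\rho_1(0)>\rho_2(0)$. The critical noise of the synchronized state is bounded below independently of $L$.*

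*Proof.* Introduce coordinates $y_i$, vanishing at $p_i=0$, by
$$dy_i=\beta\sqrt{2\varepsilon\sinh(\beta/2)\cosh\beta p_i}\;dp_i .$$
From (4) and (5), $\mu=1+e^{-2\operatorname{arsinh}X}$, and the metric (6) becomes
$$\frac2\beta\,e^{-\operatorname{arsinh}X}\Big(|dy|^2-\frac X{1+X^2}\,dX^2\Big). \tag{18}$$
Here $X=\sum_i\psi(y_i)$. The function $\psi$ is even and strictly convex, because $\psi'$ is a positive multiple of $\sinh\beta p_i/\sqrt{\cosh\beta p_i}$.

On $\Omega$ we have $|p_i|\le\omega\le1/2$, so $X\le d\varepsilon\sinh\beta\le1$. In this range, at fixed $|dy|$, the expression (18) decreases when $X$ or $|dX|$ increases.

(a) By symmetry we may assume that the coordinates $y_i^u$ of $k^u$ are nonnegative. Given a path $y(t)$ from $0$ to the edge, define
$$y_i^*(t)=y_i^u+\int_0^t|dy_i| .$$
Then $|dy^*|=|dy|$ and $y_i^*\ge y_i^u+|y_i|$. It follows that $|dX^*|\ge|dX|$ and $X^*\ge X+c$, with $c>0$ independent of the path. By (18), the new path moves no faster than the old one while it remains in $\Omega$.

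By (5), $g^*\le g-c'$ for some $c'>0$. So the new path reaches the edge while the old one still has $g\ge c'$, and hence still has a fixed positive length to travel. Taking the infimum over paths proves (a).

(b) Given a path for $d=1$, append the coordinate $y_2=0$. This leaves $dy$ and $dX$ unchanged and increases $X$ by $2\varepsilon\sinh(\beta/2)$. The same argument gives $\rho_2(0)<\rho_1(0)$.

Let $\sigma$ be so small that $h(1-\sigma)\ge1$. While the stripes persist, all oscillators of a row have the same phase. The one with the largest $\xi$ fires first, and the firing spreads through the row at once. The rows thus behave exactly as a ring of oscillators with an arbitrary noise in $[0,\sigma]$, and Theorem 2 applies with $d=1$. For the same reason the synchronized state survives whenever $h(1-\sigma)\ge1$. ∎

### 4.6. Random noise, irreversibility and inhibition

The critical noise was defined by the worst case. It is also the exact threshold for eternal survival under bounded random noise.

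**Proposition 4.** *Assume (1) and fix $L$ and $u$. Let the values of $\xi$ be independent and identically distributed, with support $[0,\sigma]$. The structure survives if $\sigma<\sigma_c(L,u)$, and it is almost surely lost if $\sigma>\sigma_c(L,u)$.*

*Proof.* The first assertion follows from the definition. If $\sigma>\sigma_c$, some noise of smaller width produces a first nonpositive gap. Raising the last value of $\xi$ makes this gap negative. The map $F$ is nonexpansive in the maximum norm. So no surviving orbit can be close to a time shift of the wave on a slab $2j-2<\nu\le2j$, and then receive a noise close to this finite sequence.

On a surviving orbit, $D=T-k^u\cdot z$ is periodic and has uniformly bounded oscillation on the slabs. By Lemma 1, $D(z)+\xi(z)$ is a convex combination of the values $D(z-a)$, with weights bounded below. Modulo periods, any two points of a slab have a common predecessor at bounded depth. Without noise, the oscillation on a slab therefore contracts by a fixed factor after a bounded number of slabs.

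Consequently, a fixed long stretch of almost vanishing noise, followed by an approximation of the destructive sequence, ends every surviving orbit. This event has a fixed positive probability, independently in disjoint blocks of slabs. It almost surely occurs. ∎

When the PRC varies gently, one failure of the firing order is permanent.

**Proposition 5.** *Assume (1) and $(2d-1)\Delta(0)+\sigma<2d\,\Delta(1)$. Once two neighbours have failed to alternate, simultaneous firings of neighbours recur forever, at most one unit of time apart.*

*Proof.* Put $t_+=1-\sigma-(2d-1)\Delta(0)$, so that $t_+>1-2d\Delta(1)>0$. Call a cycle *deficient* if some neighbour contributes no pulse to it.

A deficient cycle lasts at least $t_+$. Otherwise it contains at least $2d$ pulses from at most $2d-1$ neighbours, so some neighbour fires twice within it. That neighbour then has a shorter deficient cycle inside the first one. Repeating the argument produces infinitely many firings in a bounded time, which is impossible.

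A failure of alternation produces a deficient cycle. This is clear if an oscillator fires twice while a neighbour is silent. If two neighbours fire together, take the next cycle of whichever of them fires again first.

Now let a deficient cycle begin at time $t$. Let $t'$ be the first time by which every oscillator has fired in $(t,t']$, so that $t+t_+\le t'\le t+1$. An oscillator that waits until $t'$ has received fewer than $2d$ pulses in $(t,t')$, because $t_++2d\Delta(1)>1$. One of its neighbours has therefore waited too, and both fire at $t'$. A new deficient cycle begins at $t'$, and the argument repeats. ∎

Finally, Peskin's model also has a decreasing PRC when it is leaky and inhibitory.

**Proposition 6.** *Let $f(E)=\gamma\big((1-e^{-\gamma})^{-1}-E\big)$, with $\gamma>0$ and $-1<2d\varepsilon<0$. Allow $E$ to become negative, and let the thresholds lie at phases $1+\xi$, with $\xi\in[0,\sigma]$. Then the critical noise of the chessboard is of order $1/\ln^2L$.*

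*Proof.* Put $w=|\varepsilon|(1-e^{-\gamma})$. A pulse adds $w$ to $e^{-\gamma\phi}$, so alternating orbits obey
$$e^{\gamma(T(z)-1-\xi(z))}=e^{\gamma T(z-a_0)}+w\sum_{a\in A_1}e^{\gamma T(z-a)} . \tag{19}$$
All gaps of the chessboard have a common value $\theta_0$, and $0<\theta_0<1$ because $2d|\varepsilon|<1$.

For $\theta_1>\theta_0$, the function $\theta_1n-T$ obeys (2) with $F$ of the form (4), where $\beta=\gamma$, $w_0=e^{\gamma(1-2\theta_1)}$ and $w_1=we^{\gamma(1-\theta_1)}$. Since $w_0+2dw_1<1$, this $F$ has the properties listed in Lemma 1, which are all that the proof of Theorem 1 uses. The critical noise for keeping every gap of (19) below $\theta_1$ is therefore of order $1/\ln^2L$.

For the lower bound, take $\theta_1<1$ close to $\theta_0$. If all gaps are below $\theta_1$, then (19) forces them to exceed $\theta_0-C(\theta_1-\theta_0)>0$. Every pulse arrives less than one unit of time after the reset, before the oscillator can fire. So (19) describes a true alternating orbit.

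For the upper bound, note that each pulse causes a bounded delay. The gaps of alternating orbits are therefore bounded, and we take $\theta_1$ above this bound. ∎

## 5. Conclusions

For excitatory oscillators with an increasing concave driving rate, the chessboard and the travelling waves tolerate arbitrary threshold noise up to a width of order $1/\ln^2L$, and no more. The effect is nonlinear. Because the period of a wave depends concavely on its wave vector, noise of width $\sigma$ can change the local wave only by $O(\sqrt\sigma)$ between one length scale and the next. A lattice of side $L$ offers about $\ln L$ such scales.

In Peskin's model the optimal rate is exactly $\sqrt{2\sigma}$ per unit of logarithmic scale, which fixes the constant. For this criterion of robustness, at weak coupling and large $L$, the advantage of the chessboard reported in [3] holds against waves of fixed nonzero tilt and fails against the stripes and the synchronized state.

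We have not treated domino structures, structures with vortices, or unbounded noise. Nor have we estimated the lifetime under random noise above $\sigma_c$, which may be extremely long.
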